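# Optimal Prior Mismatch in PnP-ADMM with a Nonconvex Risk Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) methods reconstruct an image by alternating between a measurement model and a denoiser. The existing theory of *prior mismatch* regards the denoiser trained on the test distribution as ideal and any departure from it as an error. This paper asks which training distribution actually minimizes the reconstruction error of PnP-ADMM, measured at the global minimizer of its objective. We consider bounded images and exact MMSE denoisers. For an injective forward model, any denoiser strength, and every penalty parameter except at most one, we prove that an optimal training prior exists and that every such prior is supported on a set of Lebesgue measure zero. If the true prior has a density, the best prior is therefore *singular* with respect to it, and the true prior is not even a local optimum. The analysis allows *nonconvex* objectives and *expansive* denoisers. For every forward model, we also construct an explicit mismatched prior, made of averages of $N$ images, whose PnP-ADMM fixed points all lie within $O(1/N)$ of the posterior mean. An example shows that the gain over the optimally tuned matched denoiser can be arbitrarily many decibels.

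## 1 Introduction

*Imaging inverse problems* require prior information to compensate for noisy or missing measurements. *Plug-and-Play (PnP)* methods [2] supply it through a denoiser, usually a network trained to remove Gaussian noise from a collection of images. Choosing a PnP prior thus amounts to choosing a training distribution.

Shoushtari, Liu, Chandler, Asif, and Kamilov [1] studied PnP-ADMM when the training distribution differs from the *target* distribution of the test images. They bounded the loss of stationarity by the distance between the two minimum mean squared error (MMSE) denoisers, and they reduced that distance by domain adaptation. In both their theory and their experiments, the target denoiser is the goal.

This paper asks whether it is the right goal. The target prior is optimal for exact Bayesian inference, but PnP-ADMM need not perform exact inference. We keep the algorithm, the Gaussian training noise, and the MSE training loss of [1], and we optimize over the training distribution alone. We find that mismatch can always help, outside of exceptional cases that we constrain. For injective forward models and targets with a density, the optimal prior is as far from the target as possible in total variation.

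The proofs of the theorems are given in the supplementary material.

## 2 Background

**Inverse problems.** An image $x\sim p$ in $K=[0,1]^n$ is observed through $y=Ax+e$, where $A\neq0$ and $e\sim\mathcal N(0,I)$. Any other nonsingular noise covariance can be absorbed into $A$. Variational methods minimize $g+h$, where $g(x)=\frac12\|Ax-y\|^2$ and $h$ is a regularizer.

**Plug-and-Play Priors.** Given a denoiser $\mathsf D$ and a penalty parameter $\gamma>0$, PnP-ADMM iterates
$$x^k=\operatorname{prox}_{\gamma g}(z^{k-1}-s^{k-1}),\qquad z^k=\mathsf D(x^k+s^{k-1}),\qquad s^k=s^{k-1}+x^k-z^k. \tag{1}$$
An MMSE denoiser is the proximal operator of a possibly nonconvex regularizer [3]. This fact underlies the convergence analyses in [1, 4, 5].

**Distribution Shift.** Stationarity bounds under mismatch have been extended to PnP proximal gradient descent [6, 7]. They measure progress on the objective defined by a reference denoiser, so they cannot detect an improvement over that denoiser. There is evidence that improvement is possible. Simulations in [4] show that PnP with an exact MMSE denoiser can be suboptimal, and the recovery bounds in [8] favor adapting the training *noise* to the forward model. Outside PnP, deliberately wrong models can help approximate inference [9], and mismatched training distributions can help learning [10].

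**Bayesian Estimation and Regularization.** Gribonval and Machart [11] showed that some regularizer, depending on $A$, reproduces the posterior mean. Their result does not say whether this regularizer comes from the white-noise MMSE denoiser of any prior. Among quadratic regularizers, the optimal one is matched to the target mean and covariance [12]. Pairs of priors whose posterior mode and mean agree for large sample sizes are studied in [14]. The closest impossibility result is due to Liu [13]: for a compactly supported prior other than a point mass, no single regularizer reproduces its MMSE denoisers at two noise levels. In our notation, this treats $A\propto I$, training prior $p$, and $\gamma=\sigma^2$.

**Our contributions.** ***(1)*** We show that a small reweighting of the training images moves PnP-ADMM toward the posterior mean. ***(2)*** We show that, apart from exceptional cases, no training prior reaches the posterior mean. This goes beyond [13] by allowing arbitrary bounded training priors, arbitrary denoiser strengths, and general forward models. ***(3)*** We deduce our main result, the singularity of the optimal training prior. To our knowledge, this optimization problem has not been studied before. ***(4)*** We construct mismatched priors that approach the Bayes risk for every forward model, at an explicit rate.

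## 3 Proposed Work

This section defines the risk of a training prior and states our four theorems.

### 3.1 PnP-ADMM with a Designed Prior

All priors are Borel probability measures on $K$. The MMSE denoiser of a training prior $q$ at noise level $\sigma$ is $\mathsf D_q=\nabla\Phi_q$, where
$$\Phi_q=\sigma^2\log Z_q,\qquad Z_q(v)=\int\exp\Big(\frac{v^{\mathsf T}z-\|z\|^2/2}{\sigma^2}\Big)\,q(dz).$$
We write $J_q=\nabla^2\Phi_q\succeq0$ for its Jacobian. Its regularizer is $h_q=(\Phi_q^*-\frac12\|\cdot\|^2)/\gamma$, where $*$ denotes convex conjugation. On the range of $\mathsf D_q$, this agrees up to a constant with the regularizer in [1, 3].

Put $H=A^{\mathsf T}A$, $M=I-\gamma H$, and $b=A^{\mathsf T}y$. Let $V$ be the range of $A^{\mathsf T}$, and let $P$ and $Q$ be the orthogonal projections onto $V$ and $\ker A$. The posterior mean under the target is $\mathbb E[x\,|\,y]=\mu(b)$, where
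$$\mu=\nabla\Psi,\qquad \Psi=\log Z,\qquad Z(b)=\int e^{\,b^{\mathsf T}z-z^{\mathsf T}Hz/2}\,p(dz).$$

The image components of the fixed points of (1) are the solutions of
$$x=\mathsf D_q(Mx+\gamma b). \tag{2}$$
We call $x$ *nondegenerate* if $I-J_q(Mx+\gamma b)M$ is invertible. Up to a constant, the objective of PnP-ADMM is
$$f_q(x;b)=\tfrac12x^{\mathsf T}Hx-b^{\mathsf T}x+h_q(x).$$
Its global minimizers exist and satisfy (2), as shown in Section G. We define the *excess risk* of $q$ by
$$\mathcal E(q)=\mathbb E\ \operatorname{dist}\big(\mu(b),\ \arg\min f_q(\cdot\,;b)\big)^2 ,$$
where the measurements are generated from the target $p$. The reconstruction MSE, with ties broken favorably, is the Bayes risk plus $\mathcal E(q)$. Under Assumption 2 below, ties have probability zero.

We call $(q,\sigma,\gamma)$ *exact* if $\mu(b)$ solves (2) for every $b\in V$. Both sides of (2) are analytic in $b$ when $x=\mu(b)$. Hence, if the triple is not exact, $\mu(b)$ fails to be a fixed point for almost every $b$, and $\mathcal E(q)>0$.

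### 3.2 Theoretical Analysis

Our first theorem uses two conditions on the training prior.

**Assumption 1.** *No nonzero real-analytic function on $\mathbb R^n$ vanishes on the support of $q$.*

This holds whenever the support has positive Lebesgue measure. For $n=1$, it holds whenever the support is infinite.

**Assumption 2.** *The denoiser is contractive along the kernel of $A$, that is, $\sup_v\|QJ_q(v)Q\|<1$.*

This is vacuous when $A$ is injective, however expansive the denoiser may be. For general $A$, it holds if $q$ is log-concave or if $\sigma^2>n/4$ (Section G).

For a polynomial $\psi$ and small $\varepsilon>0$, let $q_\varepsilon$ be the prior proportional to $(1+\varepsilon\psi)q$.

**Theorem 1.** *Fix any $p,A,\sigma,\gamma$, and let $q$ satisfy Assumption 1.*

*(a) Let $\mathcal C\subset V\times K$ be a compact set of pairs $(b,x)$ such that $x\ne\mu(b)$ is a nondegenerate solution of (2). There is a polynomial $\psi$ such that, for all small $\varepsilon>0$ and all $(b,x)\in\mathcal C$, the fixed point $x_\varepsilon$ for $q_\varepsilon$ that continues $x$ satisfies*
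$$\|x_\varepsilon-\mu(b)\|^2\le(1-\varepsilon)\|x-\mu(b)\|^2 .$$

*(b) If Assumption 2 also holds and $\mathcal E(q)>0$, there is a polynomial $\psi$ such that, for all small $\varepsilon>0$,*
$$\mathcal E(q_\varepsilon)\le(1-\varepsilon)\,\mathcal E(q).$$

Part (a) is not restricted to global minimizers. One reweighting improves all the selected fixed points, for all the selected measurements at once. Part (b) with $q=p$ says that, under the two assumptions, the matched prior is locally optimal only if it already attains the Bayes risk. The next theorem shows that this is rare for any training prior.

**Theorem 2.** *Suppose that $Ax$ is not almost surely constant under $p$.*

*(a) There is an integer $k=k(p,A)\ge1$ such that $k\gamma/\sigma^2$ is an integer for every exact triple $(q,\sigma,\gamma)$.*

*(b) If $A$ is injective, there is a unit vector $\beta=\beta(p,A)$ such that every exact triple has $\gamma=\|A\beta\|^{-2}$.*

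*(c) If $H$ is not a multiple of $I$, there is a weakly open set of targets that admit no exact triple. Every target with a density can be moved into this set by a reweighting that is uniformly as close to $1$ as desired.*

These exceptions cannot simply be removed. For white-noise denoising, $A=I/\tau$, the triple $(p,\tau,\tau^2)$ is exact. It is also exact when $A$ is $1/\tau$ times an inpainting mask and $p$ is uniform on $K$.

We can now state the main result.

**Theorem 3.** *Suppose that $A$ is injective or that $\sigma^2>n/4$, and that no prior is exact at $(\sigma,\gamma)$. For injective $A$ and any target other than a point mass, the latter holds for all $\sigma$ and all $\gamma$ except at most one. Then $\mathcal E$ attains its minimum, and the support of every minimizer $q^\star$ lies in the zero set of a nonzero real-analytic function. In particular:*

- *the support of $q^\star$ has Lebesgue measure zero, and it is finite if $n=1$;*
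- *if $p$ has a density, then $q^\star$ and $p$ are mutually singular.*

Deducing thin support from an analytic optimality condition follows the pattern of Smith's theorem on capacity-achieving inputs [15]. The difficulty here is that the risk is defined through a nonconvex problem, whose minimizer jumps as the measurements and the prior vary.

Our last theorem shows how much mismatch can achieve. Let $q_N$ be the law of $\bar z=\frac1N\sum_i z_i$ when $(z_1,\dots,z_N)$ has distribution proportional to
$$\exp\Big(-\frac12\sum_{i=1}^N\|A(z_i-\bar z)\|^2\Big)\prod_{i=1}^Np(dz_i). \tag{3}$$
The training images are thus averages of target images that have similar measurements. This resembles mixup [16], with the groups selected by the forward model.

**Theorem 4.** *Let $p$ and $A$ be arbitrary, and let $0<\gamma<\|A\|^{-2}$. Run PnP-ADMM with the MMSE denoiser of $q_N$ at $\sigma^2=\gamma/N$. For every $y$, every fixed point $x$ satisfies*
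$$\|x-\mathbb E[x\,|\,y]\|\le\frac{n^{3/2}}{8\gamma N}\Big(1+\frac{n}{4\gamma}\Big).$$
*From every initialization, $\limsup_k\|x^k-\mathbb E[x\,|\,y]\|$ obeys the same bound. In particular, $\mathcal E(q_N)=O(N^{-2})$.*

For a target in the open set of Theorem 2(c), the Bayes risk is therefore the infimum over all triples $(q,\sigma,\gamma)$, and the infimum is not attained.

## 4 Analytical Validation

We illustrate the theory with two exact calculations. The first measures the possible gain from mismatch, and the second concerns adaptation.

### 4.1 Impact of Prior Mismatch

Let $n=3$, $0<\alpha\le0.1$, and $\eta=\alpha^2/3$. Let $(x_1,x_2)$ be uniform on $\{(0,0),(\eta,1),(2\eta,0)\}$. Independently, let $x_3$ equal $1$ with probability $\alpha$ and be uniform on $[0,\alpha]$ otherwise. We observe $y=ax_1+e$, with $a$ so large that $x_1$ can be decoded with error probability at most $\alpha/4$.

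Decoding $(x_1,x_2)$ and estimating $x_3$ by $0$ gives MSE at most $\alpha/2+\alpha+\alpha^2<2\alpha$. By Theorem 4, PnP-ADMM with a mismatched prior achieves MSE at most $2\alpha$.

Now let $\hat x$ be a global minimizer of the *matched* objective, for arbitrary $y,\sigma,\gamma$. The objective separates into a function of $(x_1,x_2)$ and a function of $x_3$.

*Case $\sigma\ge\eta$.* A point $(x_1,x_2)$ of the triangle is the mean of a unique distribution $r$ on the three atoms. Conjugating the log-sum-exp function shows that the first block of $\gamma h_p$ is
$$\sigma^2\big(\log3-\operatorname{entropy}(r)\big)+\tfrac12\operatorname{tr}\operatorname{Cov}(r).$$
Suppose $x_2>1/2$, and move mass $t=2x_2-1$ from the middle atom equally to the other two. This preserves $x_1$ and the variance of the second coordinate. It raises the variance of the first coordinate by $t\eta^2$. By the chain rule and concavity, it raises the entropy by at least $t\log2$. Since $\eta^2/2<\sigma^2\log2$, the objective decreases. Hence $\hat x_2\le1/2$.

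*Case $\sigma<\eta$.* Let $\Phi$ be the potential of the third coordinate. We have
$$\Phi^*(x)-x^2/2=\min_v\,[\Phi^*(x)-xv+v^2/2],$$
with the minimum at $v=x$. Exchanging the minimizations shows that $\hat x_3$ maximizes $\Phi(v)-v^2/2$. It is therefore a global mode of the density of $x_3+\mathcal N(0,\sigma^2)$. This density is at least $\alpha/(\sqrt{2\pi}\sigma)>1.19/\alpha$ at $v=1$, and at most $1/\alpha+\alpha/2$ for $v\le1/2$. Hence $\hat x_3>1/2$.

The event $\{x_2=1,\ x_3\le\alpha\}$ has probability at least $0.3$, and on it both cases give $\|\hat x-x\|\ge0.4$.

| Training prior | Choice of $(\sigma,\gamma)$ | MSE |
|---|---|---|
| Matched | Tuned per image, using the ground truth | $\ge0.048$ |
| Mismatched, from (3) | Fixed | $\le2\alpha$ |

The gain in PSNR is unbounded as $\alpha\to0$.

### 4.2 Domain Adaptation

Suppose that Theorem 1(b) applies to $q=p$, and take $p_{\varepsilon_0}$ as the source distribution, with $\varepsilon_0$ small. Mixing in an increasing share of target data traces the path $p_\varepsilon$ with $\varepsilon\downarrow0$. In the notation of Section A,
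$$\mathsf D_{p_\varepsilon}(v)-\mathsf D_p(v)=\frac{\varepsilon\,\nabla u(v)}{1+\varepsilon u(v)/\sigma^2}.$$
The denoiser distance that controls the bound in [1] thus decreases monotonically to zero at every input. Nevertheless, the fully adapted denoiser reconstructs worse than every earlier denoiser on the path. Stopping at $\varepsilon$ costs $O(\varepsilon^2)$ in denoising MSE and saves at least $\varepsilon\,\mathcal E(p)$ in reconstruction MSE.

## 5 Conclusion

The training distribution that is best for denoising is generally not the best for PnP-ADMM. For injective forward models and all penalty parameters but at most one, every prior with a density can be improved by reweighting, and the optimal prior is singular. For all forward models, a designed mismatch brings the unmodified algorithm arbitrarily close to the Bayes risk.

## Limitations

We assume exact MMSE denoisers and a least-squares data term. Theorems 1(b) and 3 and the lower bound in Section 4.1 concern global minimizers, which PnP-ADMM may miss. Theorems 1(a), 2, and 4 do not have this restriction. For noninjective $A$ and small $\sigma$, our argument gives singularity only for optimal priors that satisfy Assumption 2. Theorem 1 is nonconstructive and gives no lower bound on the admissible $\varepsilon$. The improved priors depend on $A$, and we do not claim that (3) is practical at image scale.

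# Supplementary Material

## A Proof of Theorem 1

We drop the subscript $q$ from $\Phi_q,\mathsf D_q,J_q$. We first find a perturbation of $\Phi$ that moves every fixed point directly toward the posterior mean, and then approximate it by a reweighting.

Define $B(v)=(v-M\mathsf D(v))/\gamma$. If $x$ solves (2) and $v=Mx+\gamma b$, then $B(v)=b$. Thus the denoiser input at a fixed point determines the measurements. Set
$$\varphi(v)=\gamma\Psi(B(v))+\tfrac12\mathsf D(v)^{\mathsf T}M\mathsf D(v)-\Phi(v).$$
Differentiation gives
$$\nabla\varphi(v)=(I-J(v)M)\big(\mu(B(v))-\mathsf D(v)\big). \tag{4}$$
In particular, $\varphi$ is smooth and Lipschitz. For a polynomial $\psi$, put
$$u(v)=u_\psi(v)=\frac{\sigma^2}{Z_q(v)}\int\psi(z)\,e^{(v^{\mathsf T}z-\|z\|^2/2)/\sigma^2}q(dz).$$
Let $\omega(v)=\exp(\|v\|^{3/2})$. Given $\delta>0$, Lemma 1 provides $\psi$ with
$$|u-\varphi|+\|\nabla u-\nabla\varphi\|\le\delta\,\omega. \tag{5}$$
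Up to an additive constant, which we discard, the potential of $q_\varepsilon$ is
$$\Phi_\varepsilon=\Phi+\sigma^2\log(1+\varepsilon u/\sigma^2).$$
The function $u$ and all its derivatives are bounded (Section G). Hence $\Phi_\varepsilon=\Phi+\varepsilon u+O(\varepsilon^2)$ uniformly in $v$, and likewise for each derivative in $v$.

Write $\mathsf D_\varepsilon=\nabla\Phi_\varepsilon$, and let $f_\varepsilon$ be the associated objective. Below, constants $C$ and $c$ do not depend on $\delta,\psi,\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\psi$.

**Part (a).** The inverse of $I-JM$ is bounded on $\mathcal C$. The implicit function theorem applied to (2) gives, uniformly on $\mathcal C$,
$$x_\varepsilon=x+\varepsilon(I-J(v)M)^{-1}\nabla u(v)+O(\varepsilon^2),\qquad v=Mx+\gamma b .$$
By (4) and (5), the coefficient of $\varepsilon$ is within $C\delta$ of $\mu(b)-x$. Therefore
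$$\|x_\varepsilon-\mu(b)\|^2\le(1-2\varepsilon)\|x-\mu(b)\|^2+C\varepsilon\delta+O(\varepsilon^2).$$
It suffices to choose $\delta$ with $C\delta<\min_{\mathcal C}\|x-\mu(b)\|^2$.

**Part (b).** Global minimizers can jump, so we work with the value function $W_\varepsilon(b)=-\min_xf_\varepsilon(x;b)$ on $V$. It is convex and $\sqrt n$-Lipschitz, and $Px\in\partial W_\varepsilon(b)$ for every minimizer $x$.

*Step 1: the value function moves toward $\Psi$.* Define
$$L_\varepsilon(v,b)=\gamma f_\varepsilon(\mathsf D_\varepsilon(v);b)=(v-\gamma b)^{\mathsf T}\mathsf D_\varepsilon(v)-\tfrac12\mathsf D_\varepsilon(v)^{\mathsf T}M\mathsf D_\varepsilon(v)-\Phi_\varepsilon(v). \tag{6}$$
Then $-\gamma W_\varepsilon(b)=\min_vL_\varepsilon(v,b)$. The minimum is attained at $v_\varepsilon=Mx_\varepsilon+\gamma b$ for any minimizer $x_\varepsilon$ of $f_\varepsilon(\cdot\,;b)$.

With $\Delta=\mathsf D_\varepsilon(v)-\mathsf D(v)=O(\varepsilon)$, expanding (6) gives
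$$L_\varepsilon(v,b)-L_0(v,b)=\gamma(B(v)-b)^{\mathsf T}\Delta-\varepsilon u(v)+O(\varepsilon^2).$$
We also have $\varphi(v)=\gamma\Psi(B(v))+L_0(v,B(v))$, and both $\Psi$ and $L_0(v,\cdot)$ are uniformly Lipschitz. Thus, whenever $B(v)-b=O(\varepsilon)$,
$$\big|L_\varepsilon(v,b)-(1-\varepsilon)L_0(v,b)+\varepsilon\gamma\Psi(b)\big|\le\varepsilon\delta\,\omega(v)+O(\varepsilon^2).$$
This applies at $v_0$, where $B(v_0)=b$, and gives an upper bound on $\min_vL_\varepsilon$. It also applies at $v_\varepsilon$, where $B(v_\varepsilon)-b=M\Delta/\gamma$, and gives the matching lower bound. Setting $U_\varepsilon=(1-\varepsilon)W_0+\varepsilon\Psi$ on $V$, we obtain
$$|W_\varepsilon(b)-U_\varepsilon(b)|\le\big(C\varepsilon\delta+O(\varepsilon^2)\big)\,\Omega(b),\qquad \Omega(b)=e^{c(1+\|b\|^{3/2})}. \tag{7}$$

*Step 2: the unmeasured component.* By Assumption 2, for $w\in V$ and small $|\varepsilon|$, the map $\chi\mapsto Q\mathsf D_\varepsilon(w+\chi)$ is a uniform contraction of $\ker A$. Its fixed point $\chi_\varepsilon(w)$ is bounded. By implicit differentiation, it is smooth in $(\varepsilon,w)$ with bounded derivatives. For $a\in V$ with $\|a\|\le\sqrt n$, define
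$$X_\varepsilon(a,b)=a+\chi_\varepsilon(Ma+\gamma b),\qquad F_\varepsilon(a,b)=\|X_\varepsilon(a,b)-\mu(b)\|^2 .$$
The function $F$ has bounded derivatives in $(\varepsilon,a,b)$.

Since $MQ=Q$ and $MV\subset V$, every fixed point for $q_\varepsilon$ satisfies $x=X_\varepsilon(Px,b)$. The minimizer is therefore unique wherever $W_\varepsilon$ is differentiable, and
$$\mathcal E(q_\varepsilon)=\int_VF_\varepsilon(\nabla W_\varepsilon(b),b)\,\rho(b)\,db .$$
Here $\rho$ is the density of $b=Hx+A^{\mathsf T}e$ on $V$. It satisfies $\rho+\|\nabla\rho\|\le Ce^{-c\|b\|^2}$.

*Step 3: expansion of the risk.* Write $F_\varepsilon=F_0+\varepsilon\dot F+O(\varepsilon^2)$. By (7) and convexity, $\nabla W_\varepsilon\to\nabla W_0$ almost everywhere along any sequence $\varepsilon\to0$. Dominated convergence gives
$$\int\dot F(\nabla W_\varepsilon,b)\rho=\int\dot F(\nabla W_0,b)\rho+o(1).$$
By (7) and Lemma 2,
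$$\int F_0(\nabla W_\varepsilon,b)\rho\le\int F_0(\nabla U_\varepsilon,b)\rho+C\varepsilon\delta+O(\varepsilon^2).$$
Put $d=\mu(b)-x_0$, so that $\nabla U_\varepsilon=Px_0+\varepsilon Pd$ almost everywhere. Taylor expansion yields
$$\mathcal E(q_\varepsilon)\le\mathcal E(q)-2\varepsilon\int d^{\mathsf T}\xi\,\rho+C\varepsilon\delta+o(\varepsilon),\qquad \xi=\frac{\partial}{\partial\varepsilon}X_\varepsilon(Px_0+\varepsilon Pd,b)\Big|_{\varepsilon=0}. \tag{8}$$

*Step 4: $\xi$ is close to $d$.* By definition, $P\xi=Pd$. Differentiating $QX_\varepsilon=Q\mathsf D_\varepsilon(MX_\varepsilon+\gamma b)$ gives
$$Q\xi=Q\big(J(v_0)M\xi+\nabla u(v_0)\big).$$
Equation (4) gives $Qd=Q(J(v_0)Md+\nabla\varphi(v_0))$. Since $\xi-d\in\ker A$, subtracting shows that
$$(I-QJ(v_0)Q)(\xi-d)=Q\big(\nabla u(v_0)-\nabla\varphi(v_0)\big).$$
Assumption 2 and (5) imply $\|\xi-d\|\le C\delta\,\Omega(b)$. As $\int\|d\|^2\rho=\mathcal E(q)$, inequality (8) becomes
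$$\mathcal E(q_\varepsilon)\le(1-2\varepsilon)\mathcal E(q)+C\varepsilon\delta+o(\varepsilon).$$
Choosing $\delta$ with $C\delta<\mathcal E(q)$ completes the proof. ∎

**Remark 1.** Suppose that PnP-ADMM converges to a fixed point $x$ at which the Jacobian of iteration (12) has spectral radius below one. In a suitable norm, the iteration is a contraction on a small ball, and this persists for small $\varepsilon$. The finitely many iterates needed to enter the ball depend continuously on $\varepsilon$. From the same initialization, the reweighted algorithm therefore converges to the point $x_\varepsilon$ of part (a).

## B Useful results for Theorem 1

**Lemma 1.** *Under Assumption 1, for every smooth Lipschitz $\varphi$ and every $\delta>0$, some polynomial $\psi$ satisfies (5).*

*Proof.* This is a weighted version of the completeness argument for exponential families. Identify a function $u$ with $(u,\nabla u)/\omega\in C_0(\mathbb R^n;\mathbb R^{n+1})$. Continuous linear functionals on this space have the form
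$$\ell(u)=\int\omega^{-1}\big(u\,d\lambda_0+\nabla u^{\mathsf T}d\lambda\big)$$
with finite signed measures. By the Hahn–Banach theorem, it suffices to show that $\ell(\varphi)=0$ whenever $\ell(u_\psi)=0$ for all polynomials $\psi$.

For $\zeta\in\mathbb C^n$, let $k_\zeta(v)=e^{v^{\mathsf T}\zeta/\sigma^2}/Z_q(v)$. The function $1/Z_q$ and its gradient grow at most exponentially. Hence $\Theta(\zeta)=\ell(k_\zeta)$ is entire, and it is real on $\mathbb R^n$. Fubini's theorem gives
$$\int\psi(z)\,\Theta(z)\,e^{-\|z\|^2/(2\sigma^2)}q(dz)=0$$
for every polynomial $\psi$. By the Weierstrass theorem, $\Theta$ vanishes on the support of $q$. Assumption 1 then gives $\Theta\equiv0$.

For $u\in C_c^\infty$, Fourier inversion of $Z_qu$ expresses $u$ as an integral of the functions $k_\zeta$, $\zeta\in i\mathbb R^n$, against a rapidly decreasing weight. Thus $\ell(u)=0$. Smooth cutoffs of $\varphi$ converge to $\varphi$ in the weighted norm, so $\ell(\varphi)=0$. ∎

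The next lemma is related to the stability estimate for gradients of convex functions in [17].

**Lemma 2.** *Let $U,W$ be convex and $\sqrt n$-Lipschitz on $V$, with $|W-U|\le\eta\,\Omega$. Let $F$ have bounded continuous first and second derivatives on $\{\|a\|\le\sqrt n\}\times V$. Then*
$$\Big|\int\big(F(\nabla W,b)-F(\nabla U,b)\big)\rho\,db\Big|\le C\eta,$$
*where $C$ does not depend on $U,W,\eta$.*

*Proof.* Mollification at radius at most one preserves the hypotheses, after a fixed enlargement of the constant in $\Omega$. The mollified gradients converge almost everywhere, so we may assume that $U$ and $W$ are smooth with bounded Hessians. The difference of the two values of $F$ is $\nabla(W-U)^{\mathsf T}G$, where
$$G(b)=\int_0^1\nabla_aF\big((1-t)\nabla U+t\nabla W,\ b\big)\,dt .$$
The field $G$ is bounded. Since the Hessians of $U$ and $W$ are positive semidefinite,
$$|\operatorname{div}G|\le C\big(1+\operatorname{tr}\nabla^2U+\operatorname{tr}\nabla^2W\big).$$
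Integration by parts therefore bounds the integral in the lemma by
$$\int|W-U|\,|\operatorname{div}(\rho G)|\le C\eta\int e^{-c'\|b\|^2}\big(1+\operatorname{tr}\nabla^2U+\operatorname{tr}\nabla^2W\big)\,db$$
for some $c'>0$. A second integration by parts bounds each Hessian term by $\sqrt n\int\|\nabla e^{-c'\|b\|^2}\|\,db$. ∎

## C Proof of Theorem 2

The function $Z$ is entire on $\mathbb C^n$ and positive on $\mathbb R^n$. Choose $w_0\in V$ such that $w_0^{\mathsf T}x$ is not almost surely constant. The function $t\mapsto Z(tw_0)$ has exponential type. If it had no zeros, Hadamard's theorem would make its logarithm affine. This is impossible, because the second derivative of that logarithm at $0$ is a positive variance. Fix a zero $\theta\in\mathbb Cw_0$, which is necessarily nonreal.

**Part (a).** Apply Lemma 3 at $\theta$ with $w=w_0$.

**Part (b).** Here $V=\mathbb R^n$. Lemma 4 gives vectors $\nu_j\to\beta$ that depend only on $Z$. For an exact triple, Lemma 3 gives $\nu_j^{\mathsf T}M\nu_j=0$. In the limit, $1-\gamma\|A\beta\|^2=0$.

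**Part (c).** Consider the targets for which $Z$ has a zero on $\mathbb Cw_0$ at which $\nu=\nabla Z$ satisfies
$$w_0^{\mathsf T}\nu\ne0,\qquad \operatorname{Im}\big[(\nu^{\mathsf T}H\nu)\,\overline{\nu^{\mathsf T}\nu}\big]\ne0. \tag{9}$$
At such a zero, $\mu$ has a simple pole along $w_0$ with residue $\nu/(w_0^{\mathsf T}\nu)$. By Lemma 3, an exact triple would force $\nu^{\mathsf T}\nu=\gamma\,\nu^{\mathsf T}H\nu$, which contradicts (9). Weak convergence of targets implies locally uniform convergence of $Z$ and $\nabla Z$. By Hurwitz's theorem, this set of targets is open.

Condition (9) fails only on the zero set of a real polynomial in $(\operatorname{Re}\nu,\operatorname{Im}\nu)$. This polynomial is nonzero. Indeed, take orthonormal eigenvectors $e_1,e_2$ of $H$ with eigenvalues $\lambda_1\ne\lambda_2$. For $\nu=e_1+e^{i\pi/4}e_2$, the imaginary part in (9) equals $\lambda_2-\lambda_1$. Thus (9) holds on a dense subset of $\mathbb C^n$.

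Now let $p$ have a density, and let $\theta$ be the zero fixed above. On real polynomials, consider the real-linear map
$$\psi\mapsto\int(1,z)\,e^{\theta^{\mathsf T}z-z^{\mathsf T}Hz/2}\,\psi(z)\,p(dz)\in\mathbb C^{n+1}.$$
It is onto. Otherwise, there would be a nonzero complex affine function $l$ with $\operatorname{Re}(l(z)e^{\theta^{\mathsf T}z})=0$ on the support of $p$, and hence on $\mathbb R^n$. Then $e^{(\theta-\bar\theta)^{\mathsf T}z}$ would be rational, which is impossible for nonreal $\theta$.

Using a linear right inverse, every small $\nu'\in\mathbb C^n$ gives a polynomial $\psi$, uniformly small on $K$, whose image is $(0,\nu')$. For the target proportional to $(1+\psi)p$, the point $\theta$ is still a zero. The gradient there is a positive multiple of $\nabla Z(\theta)+\nu'$, which satisfies (9) for suitable arbitrarily small $\nu'$. ∎

## D Useful results for Theorem 2

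Write $V_{\mathbb C}=V+iV$. Transposes do not include complex conjugation.

**Lemma 3.** *Let $(q,\sigma,\gamma)$ be exact, and let $\theta,w\in V_{\mathbb C}$ be such that $t\mapsto Z(\theta+tw)$ has a zero of finite order $k\ge1$ at $0$. Then $k\gamma/\sigma^2$ is an integer. If also $\mu(\theta+tw)=\nu/t+O(1)$, then $\nu^{\mathsf T}M\nu=0$.*

*Proof.* The set $\{b\in V_{\mathbb C}:Z(b)\neq0\}$ is connected. On it, $\mu=\nabla Z/Z$ is holomorphic, and so is
$$\Lambda(b)=Z_q\big(M\mu(b)+\gamma b\big)\exp\Big(-\frac{\mu(b)^{\mathsf T}M\mu(b)}{2\sigma^2}\Big).$$
On the real space $V$, exactness gives
$$\sigma^2\,d\log\Lambda=\mu^{\mathsf T}(M\,d\mu+\gamma\,db)-\mu^{\mathsf T}M\,d\mu=\gamma\,d\log Z .$$
The identity $\sigma^2Z\,d\Lambda=\gamma\Lambda\,dZ$ extends by analytic continuation. It implies that $|\Lambda|\,|Z|^{-\gamma/\sigma^2}$ is locally constant. Hence, for some $c>0$,
$$|\Lambda|=c\,|Z|^{\gamma/\sigma^2}. \tag{10}$$
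It follows that $t\mapsto\Lambda(\theta+tw)$ has a removable singularity at $0$, with a zero of order $k\gamma/\sigma^2$. This order must be an integer.

Since $q$ is supported on $K$, we have $|Z_q(v)|\le e^{\sqrt n\|v\|/\sigma^2}$ on $\mathbb C^n$. If $\mu=\nu/t+O(1)$, then (10) gives $\operatorname{Re}(\mu^{\mathsf T}M\mu)\le C/|t|$ for small $t\neq0$. On the other hand,
$$\mu^{\mathsf T}M\mu=\nu^{\mathsf T}M\nu/t^2+O(1/|t|).$$
If $\nu^{\mathsf T}M\nu\ne0$, we reach a contradiction along a ray on which the leading term is positive. ∎

**Lemma 4.** *Let $Z$ be entire on $\mathbb C^n$, with at least one zero and no real zero. There are a real unit vector $\beta$ and complex vectors $\nu_j\to\beta$ with the following property. For each $j$, there are a zero $\theta$, a direction $w$, and an integer $k\ge1$ such that $Z(\theta+tw)$ vanishes to order $k$ at $t=0$ and*
$$(\nabla Z/Z)(\theta+tw)=k\nu_j/t+O(1).$$

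*Proof.* We touch the zero set with ellipsoids that flatten onto $\mathbb R^n$. For $r\ge1$, let $\theta_r=\xi_r+i\zeta_r$ minimize
$$N_r(\xi+i\zeta)=\|\xi\|^2+r\|\zeta\|^2$$
over the zeros of $Z$, and let $m(r)$ be the minimum. Then $\zeta_r\ne0$. Moreover, $m(r)\to\infty$, since otherwise the points $\theta_r$ would accumulate at a real zero.

Fix $\eta>0$. If $\|\xi_r\|>\eta r\|\zeta_r\|$ for all $r\ge1$, then
$$m(2r)\le m(r)+r\|\zeta_r\|^2\le m(r)\Big(1+\frac1{\eta^2r}\Big).$$
This would keep $m(2^j)$ bounded. Hence some $r$ has $\|\xi_r\|\le\eta r\|\zeta_r\|$. For this $r$, set
$$\theta=\theta_r,\qquad \nu=\frac{r\zeta_r+i\xi_r}{r\|\zeta_r\|}.$$
The vector $\nu$ is within $\eta$ of a real unit vector.

The derivative of $N_r$ at $\theta$ in direction $w$ is a positive multiple of $\operatorname{Im}(\nu^{\mathsf T}w)$. Thus, on each compact subset of the half-space $\{\operatorname{Im}(\nu^{\mathsf T}w)<0\}$, the function $w\mapsto Z(\theta+tw)$ has no zeros for small $t>0$.

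Let $T$, of degree $k\ge1$, be the lowest nonzero homogeneous term in the Taylor expansion of $Z$ at $\theta$. Then $t^{-k}Z(\theta+tw)\to T(w)$ locally uniformly. By Hurwitz's theorem, $T$ has no zero in the half-space. By complex homogeneity, all its zeros lie in $\{\nu^{\mathsf T}w=0\}$. The Nullstellensatz gives $T(w)=c(\nu^{\mathsf T}w)^k$ with $c\neq0$.

Any $w$ with $\nu^{\mathsf T}w=1$ now gives the stated expansion. To finish, let $\eta\to0$ and pass to a convergent subsequence. ∎

## E Proof of Theorem 3

We first prove existence. Let $q_j\to q$ weakly and $b_j\to b$. Then $\Phi_{q_j}\to\Phi_q$ and $\mathsf D_{q_j}\to\mathsf D_q$ locally uniformly. Define $L_q$ as in (6).

Suppose that $x_j$ minimizes $f_{q_j}(\cdot\,;b_j)$ and that $x_j\to x$. Then $v_j=Mx_j+\gamma b_j$ minimizes $L_{q_j}(\cdot,b_j)$. Its limit $v$ minimizes $L_q(\cdot,b)$, and $x=\mathsf D_q(v)$. Hence $x$ minimizes $f_q(\cdot\,;b)$.

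Since $K$ is compact, the integrand defining $\mathcal E$ is therefore lower semicontinuous in $(q,b)$. By Fatou's lemma, $\mathcal E$ is weakly lower semicontinuous. It attains its minimum on the weakly compact set of priors on $K$.

Let $q^\star$ be a minimizer. It satisfies Assumption 2, because $A$ is injective or $\sigma^2>n/4$. It is not exact, so $\mathcal E(q^\star)>0$. If it satisfied Assumption 1, Theorem 1(b) would produce a better prior. Hence a nonzero real-analytic function vanishes on its support. The zero set of such a function is Lebesgue-null, and its intersection with $K$ is finite when $n=1$. The assertion about all but one $\gamma$ is Theorem 2(b). ∎

## F Proof of Theorem 4

The construction uses the classical principle that the mode of an average of $N$ variables lies within $O(1/N)$ of its mean [18]. We need a bound for all fixed points, which we obtain by conditioning on all but one variable, as in the cavity method.

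**Fixed points.** Put $G=M/\gamma$, so that $0\prec G\preceq I/\gamma$, and write $\|a\|_G^2=a^{\mathsf T}Ga$. Let $\pi$ be the true posterior given $y$, and let $x$ solve (2).

To evaluate the denoiser at $v=Mx+\gamma b$, we multiply (3) by $\exp(N(v^{\mathsf T}\bar z-\|\bar z\|^2/2)/\gamma)$. Completing the square gives the probability measure
$$\Pi\ \propto\ \exp\Big(-\frac{\|S\|_G^2}{2N}\Big)\,\pi^{\otimes N},\qquad S=\sum_{i=1}^N(z_i-x).$$
Equation (2) and exchangeability give $\mathbb E_\Pi z_i=x$. Hence $\tau:=\mathbb E_\Pi\|z_1-x\|_G^2\le n/(4\gamma)$.

By the Gibbs variational principle, $\Pi$ minimizes
$$\mathrm{KL}(\,\cdot\,\|\,\pi^{\otimes N})+\mathbb E\|S\|_G^2/(2N).$$
Replacing $\Pi$ by the product of its marginals cannot increase the first term, so it cannot decrease the second. Thus $\mathbb E_\Pi\|S\|_G^2\le N\tau$. For $S'=S-(z_1-x)$ and $N\ge2$, exchangeability gives
$$\mathbb E_\Pi\|S'\|_G^2=(1-2/N)\,\mathbb E_\Pi\|S\|_G^2+\tau\le N\tau .$$
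For $N=1$, we have $S'=0$. In both cases, $a=GS'/N$ satisfies
$$\mathbb E_\Pi a=0,\qquad \mathbb E_\Pi\|a\|^2\le\frac{n}{4\gamma^2N}. \tag{11}$$

Let $m(a,t)$ be the mean of the distribution proportional to
$$\exp\big(-a^{\mathsf T}z-t\|z-x\|_G^2/(2N)\big)\,\pi(dz).$$
Then $m(0,0)=\mu(b)$. Conditioning on $z_2,\dots,z_N$ gives $x=\mathbb E_\Pi\,m(a,1)$.

For a unit vector $w$, the variable $w^{\mathsf T}z$ ranges over an interval of length at most $\sqrt n$. The derivative $\partial_t\,w^{\mathsf T}m(0,t)$ is minus its covariance with a variable taking values in $[0,n/(2\gamma N)]$. A covariance is at most one quarter of the product of the two ranges, so
$$\|m(0,1)-m(0,0)\|\le\frac{n^{3/2}}{8\gamma N}.$$
The second derivative of $s\mapsto w^{\mathsf T}m(sa,1)$ is the third central moment
$$\mathbb E\big[w^{\mathsf T}(z-\mathbb Ez)\,(a^{\mathsf T}(z-\mathbb Ez))^2\big],$$
whose absolute value is at most $n^{3/2}\|a\|^2/4$. In the Taylor expansion about $a=0$, the linear term has mean zero by (11). Therefore
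$$\|x-m(0,1)\|\le\frac{n^{3/2}}8\cdot\frac n{4\gamma^2N}.$$
Adding the two estimates proves the bound for fixed points.

**Iterates.** Put $v^k=x^k+s^{k-1}$ and $R=(I+\gamma H)^{-1}$. For any training prior, (1) gives
$$v^{k+1}-v^k=x^{k+1}-z^k=R\big(M\mathsf D(v^k)+\gamma b-v^k\big). \tag{12}$$
The right side equals $-RM\nabla E(v^k)$, where
$$E(v)=\tfrac12(v-\gamma b)^{\mathsf T}M^{-1}(v-\gamma b)-\Phi(v).$$
This function plays the role of the Douglas–Rachford envelope [19]. Since $\nabla^2E\preceq M^{-1}$ and $I\preceq M^{-1}\preceq(RM)^{-1}$,
$$E(v^{k+1})\le E(v^k)-\tfrac12\|v^{k+1}-v^k\|^2 .$$
As $\Phi$ is Lipschitz, $E$ is coercive. Thus $(v^k)$ is bounded and $v^{k+1}-v^k\to0$. By (12), $(x^k)$ is bounded and all its cluster points solve (2). ∎

## G Background material

**Bounded derivatives.** Up to powers of $\sigma$, the derivatives of positive order of $\Phi_q$, $\Psi$, and $u_\psi$ are joint cumulants of bounded random variables. Each of them is therefore bounded on $\mathbb R^n$. In particular, $\sigma^2J_q(v)$ is the covariance of a distribution on $K$, so $\|J_q\|\le n/(4\sigma^2)$. This gives Assumption 2 when $\sigma^2>n/4$.

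**Minimizers are fixed points.** We have
$$\gamma f_q(x;b)=\Phi_q^*(x)-\tfrac12x^{\mathsf T}Mx-\gamma b^{\mathsf T}x .$$
The function $\Phi_q^*$ is proper, convex, and lower semicontinuous, with domain contained in $K$. A minimizer therefore exists. It satisfies $Mx+\gamma b\in\partial\Phi_q^*(x)$, which is equivalent to (2). Formula (6) follows from Fenchel's equality.

**Log-concave priors.** Suppose that $q$ has a log-concave density. Each denoising posterior is then $\sigma^{-2}$-strongly log-concave, and so is its marginal along any unit vector [20]. By Caffarelli's contraction theorem [21], this marginal is the image of $\mathcal N(0,\sigma^2)$ under a $1$-Lipschitz map. It is also supported on an interval of length at most $\sqrt n$. For independent $\xi,\xi'\sim\mathcal N(0,\sigma^2)$, its variance is thus at most
$$\tfrac12\,\mathbb E\min\{(\xi-\xi')^2,\ n\}<\sigma^2 .$$
This bound depends neither on $v$ nor on the direction, so Assumption 2 holds for every $\sigma$.
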